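# Sharp Variance Bounds for Order-Independent Quick Simulation Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quick simulation algorithm of Kouritzin, Newton and Wu builds a discrete random field with given marginal pmfs and covariances, using auxiliary pmfs that may be tuned. We determine how much variance it can put into a sum when the field does not depend on the simulation order. The bounds hold for any number of vertices and any finite marginals. 1) If the auxiliary pmfs $\widehat\pi$ equal the marginals, the variance of a sum of single-vertex functions is at most 3 times the sum of their variances. The same is true of every field whose density with respect to the product of its marginals is a sum of pairwise terms. 2) For every choice of auxiliary pmfs with the permutation property, the factor is at most $1+e$. 3) Neither constant can be lowered, even for binary fields. Order-dependent fields are not covered.

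**Index Terms**

Simulation, random field, permutation property, variance inflation, Bahadur representation, polar form.

## I. Introduction

Many simulation problems specify only the marginal probability mass functions (pmfs) and covariances of a field. Kouritzin, Newton and Wu gave a one-pass algorithm for this task and applied it to character recognition [2] and CAPTCHA generation [3]. In [1] they found the joint distribution produced on a completed graph, called the *quick simulation field*. They also characterized the *permutation property*, under which this distribution is the same for all simulation orders. Besides the trivial solution, in which the auxiliary pmfs $\widehat\pi_i$ equal the marginals $\pi_i$, they found a family of non-trivial solutions.

The first question raised in [1] is which marginals and covariances the algorithm can handle. The criterion given there requires one inequality for each configuration. It does not show how large the feasible set is, or whether the non-trivial solutions enlarge it.

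The closest earlier result is due to Bahadur [4], whose second-order model is the binary quick simulation field with $\widehat\pi=\pi$. For $N$ identical Bernoulli marginals with a common correlation, he found the exact admissible range. Its upper end is at most $2/(N-1)$, so the variance of the sum is inflated by at most 3. That calculation relies on exchangeability. For fair signs with arbitrary covariances, the hypercontractive estimate in O'Donnell and Zhao [5, Lemma 2.1] bounds the inflation of the same model by $1+\sqrt{2(e^4-1)}\approx 11.4$, but hypercontractive constants deteriorate when states become rare. Correlation ranges of other binary models are compared by Chaganty and Joe [6].

We show that the constant 3 holds with no symmetry assumption, for all marginals and all pairwise correction terms. The non-trivial solutions of [1] can exceed 3, and the supremum over all of them is exactly $1+e$. In particular, an order-independent quick simulation field has average correlation at most $e/(N-1)$, however its auxiliary pmfs are tuned.

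**Example I.1.** *Take four vertices with states $\{0,1\}$, $\pi_i(1)=1/9$, $\widehat\pi_i(1)=1/3$ and all covariances $64/891$. Every simulation order gives the following field.*

| Number of ones | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Probability of each configuration | 256/297 | 0 | 0 | 8/297 | 9/297 |

*The common correlation is $8/11$, so the variance of the sum is inflated by $35/11>3$. With $\widehat\pi=\pi$, no marginals allow four vertices a common correlation above $2/3$.*

Section II fixes notation and recalls what we use from [1]. Section III proves the bound 3 through a positivity theorem for polar forms. Section IV proves the bound $1+e$ and constructs fields that approach it.

## II. Notation and Background

*Probabilistic Setup:* The vertices are $1,\dots,N$, with $N\ge3$. Vertex $i$ has a finite state space $\mathbf X_i\subset\mathbb R$, strictly positive pmfs $\pi_i$ and $\widehat\pi_i$, and a pmf $\widetilde\pi_i$ with mean $\widetilde\mu_i$ and variance $\widetilde\sigma_i^2>0$. Put
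$$\widetilde g_i(x)=\widetilde\pi_i(x)(x-\widetilde\mu_i)/\widetilde\sigma_i^2,\qquad d_i=\widehat\pi_i-\pi_i .$$
Functions with subscript $i$ are evaluated at $x_i$ unless stated otherwise. The graph $G$ joins $i$ and $j$ when the covariance $\beta_{ij}$ is non-zero.

*Quick Simulation Fields:* By [1, Proposition III.1], the algorithm produces
$$\Pi=\prod_{k}\pi_k+\sum_{j<i}\beta_{ij}\,\widetilde g_i\widetilde g_j\prod_{k<i,\,k\ne j}\widehat\pi_k\prod_{k>i}\pi_k. \tag{1}$$
We call (1) a quick simulation field whenever it is non-negative. Its two-vertex marginals are $\pi_i\pi_j+\beta_{ij}\widetilde g_i\widetilde g_j$. Allowing zero probabilities does not affect our constants, because multiplying all covariances by a number in $(0,1)$ makes the field strictly positive.

**Proposition II.1** ([1, Theorem IV.1 and Remark IV.1]). *The field (1) has the permutation property if and only if $\beta_{ij}\widetilde g_jd_k=\beta_{ik}d_j\widetilde g_k$ identically for all distinct $i,j,k$.*

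*Problem Statement:* The *variance inflation* of a field $X\sim\Pi$ is
$$\Gamma(\Pi)=\sup\frac{\operatorname{Var}\big(\sum_i y_i(X_i)\big)}{\sum_i\operatorname{Var}y_i(X_i)},$$
where the supremum is over real functions $y_i$ that are not all constant. It bounds the largest eigenvalue of the correlation matrix. Hence the average correlation between distinct vertices is at most $(\Gamma(\Pi)-1)/(N-1)$. We seek the supremum of $\Gamma$ under the permutation property.

*Pairwise Fields:* A pmf $\Pi$ with marginals $\pi_i$ is *pairwise* if $\Pi/\prod_i\pi_i$ is a sum of functions of at most two coordinates. These are the distributions with no additive interactions above order two, in the sense of Lancaster [7]. The field (1) is pairwise when $\widehat\pi=\pi$, whatever $\widetilde\pi$ is.

## III. Variance Inflation of Pairwise Fields

**Theorem III.1.** *Every pairwise field satisfies $\Gamma(\Pi)\le3$.*

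**Remark III.1.** *Replacing $\beta_{ij}\widetilde g_i\widetilde g_j$ by other marginal-preserving two-vertex corrections therefore cannot raise the bound when $\widehat\pi=\pi$. Approximating $y_i\in L^2$ by simple functions extends the theorem to general state spaces with integrable pairwise terms. This includes the pairwise Sarmanov and Farlie–Gumbel–Morgenstern families.*

Let $f(z)=f_0+\ell^Tz+\frac12z^THz$, where $H$ is a symmetric $n\times n$ matrix with zero diagonal. Its *polar form* (see [8]) is
$$F(p,q)=f_0+\tfrac12\ell^T(p+q)+\tfrac12p^THq .$$
For numbers $p,q\in[0,1]$, put
$$\delta(p,q)=1-\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)^2 .$$
The next lemma shows that positivity of $F(p,p)=f(p)$ persists for a fixed distance from the diagonal.

**Lemma III.1.** *Suppose $f\ge0$ on $[0,1]^n$. If $p,q\in[0,1]^n$ and $\sum_i\delta(p_i,q_i)\le1$, then $F(p,q)\ge0$.*

*Proof:* We use induction on $n$, the case $n=0$ being trivial. Write $p_i=\sin^2\varphi_i$ and $q_i=\sin^2\vartheta_i$ with angles in $[0,\pi/2]$. Then $\delta_i:=\delta(p_i,q_i)=\sin^2(\varphi_i-\vartheta_i)$. By continuity it suffices to treat the compact set $\sum_i\delta_i\le\sigma$, where $0<\sigma<1$. Suppose $F$ has a negative minimum there.

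*Step 1: Location of the minimum.* No minimizer has $p_i=q_i$, by the induction hypothesis for $f$ restricted to $z_i=p_i$. Moving $p_i$ toward $q_i$ preserves the constraint, and $F$ is affine in $p_i$. So $F$ must strictly increase along this move, since otherwise we would reach a minimizer with $p_i=q_i$. Thus $F$ decreases at a positive rate when $p_i$ moves away from $q_i$. The same holds with the roles exchanged.

Since $0<\delta_i<1$, at most one of $p_i,q_i$ lies in $\{0,1\}$. Suppose $q_i$ does. Shift both angles by the same small amount $\epsilon$, in the direction that takes $q_i$ inward. Then $\delta_i$ is unchanged, $q_i$ moves by $O(\epsilon^2)$, and $p_i$ moves away from $q_i$ by order $\epsilon$. This lowers $F$, a contradiction.

Hence all coordinates are interior, $\sum_i\delta_i=\sigma$, the constraint has non-zero gradient, and its Lagrange multiplier is positive. After rescaling $f$, the function $\mathcal L=2F+\sum_i\delta_i$ is stationary at $(p,q)$. Its second derivative is non-negative in every direction tangent to the constraint.

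*Step 2: Derivatives.* Let $s(p)=\sqrt{p(1-p)}$ and $\Delta=\varphi-\vartheta$. In one coordinate,
$$\partial_p\delta=\frac{\sin\Delta\cos\Delta}{s(p)},\qquad \partial_p^2\delta=\frac{s(q)}{2s(p)^3},\qquad \partial_p\partial_q\delta=-\frac{1-2\delta}{2s(p)s(q)},$$
$$p-q=\sin\Delta\,\sin(\varphi+\vartheta),\qquad s(p)+s(q)=\cos\Delta\,\sin(\varphi+\vartheta).$$
Put
$$t_i=p_i-q_i,\qquad E_i=\frac{s(q_i)}{s(p_i)},\qquad W_i=\frac{t_i^2}{s(p_i)s(q_i)}.$$
Along the line $(p_i+\epsilon t_i\alpha_i,\ q_i+\epsilon t_i\gamma_i)$, these formulas give
$$\dot\delta_i=\delta_i\big[(1+E_i)\alpha_i-(1+E_i^{-1})\gamma_i\big],\qquad \ddot\delta_i=2W_i\big[\xi_i^2-(1-\delta_i)\alpha_i\gamma_i\big], \tag{2}$$
where $\xi_i=\frac12(E_i\alpha_i+E_i^{-1}\gamma_i)$. Subtracting the stationarity equations for $p_i$ and $q_i$ gives
$$t_i(Ht)_i=\delta_i(2+E_i+E_i^{-1})=(1-\delta_i)W_i .$$
Define $A_{ij}=t_iH_{ij}t_j$ for $i\ne j$ and $A_{ii}=-(1-\delta_i)W_i$. Then
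$$A\mathbf 1=0,\qquad \tfrac12\ddot{\mathcal L}=\alpha^TA\gamma+\sum_iW_i\xi_i^2. \tag{3}$$

*Step 3: A negative tangent direction.* Let $\kappa=\max_iW_i/\delta_i$ be attained at $j$. The vector $w$ with entries $w_i=1_{\{i=j\}}-\delta_j/\sigma$ satisfies
$$w^TAw+\kappa\sum_i\delta_iw_i^2=W_j\delta_j(1-1/\sigma)<0 .$$
By the Rayleigh principle, there are $\eta\ne0$ and $\omega>\kappa$ with $(A\eta)_i=-\omega\delta_i\eta_i$ for all $i$. Let a bar denote the average with weights $\delta_i/\sigma$. Since $A\mathbf 1=0$, we have $\bar\eta=0$. Choose
$$c=\overline{E^2\eta}\,\Big/\,\overline{(1+E)^2},\qquad \alpha_i=\eta_i-c,\qquad \gamma_i=E_i^2\alpha_i-2cE_i .$$
Then $\bar\alpha=-c$, $\bar\gamma=c$ and $E_i\alpha_i-E_i^{-1}\gamma_i=2c$. By (2), this direction is tangent to the constraint.

Moreover, $\xi_i^2=\alpha_i\gamma_i+c^2$, so $\overline{\xi^2}=\overline{\eta\gamma}$. This number is positive. Indeed, $\xi_i=E_i\alpha_i-c$, so $\xi=0$ would give $-c=c\,\overline{E^{-1}}$, whence $c=0$ and $\eta=0$. Now (3) yields
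$$\tfrac12\ddot{\mathcal L}\le(\kappa-\omega)\,\sigma\,\overline{\xi^2}<0,$$
contradicting Step 1. ■

**Lemma III.2.** *Let $Z_1,\dots,Z_n$ be independent, each taking at most two values. Let $f=f(Z)\ge0$ be a sum of functions of at most two coordinates, and let $Y_i$ be a mean-zero function of $Z_i$. Then*
$$\sum_{i\ne j}\mathbb E[fY_iY_j]\le\sum_i\mathbb E\big[f\,(Y_i^2+\mathbb EY_i^2)\big]. \tag{4}$$

*Proof:* Discard the constant $Z_i$, and take the rest to be Bernoulli with means $m_i\in(0,1)$. Extend $f$ multi-affinely to $[0,1]^n$, where it has the form used in Lemma III.1. By adding a small constant, we may assume $f>0$.

Let $s_i^2=m_i(1-m_i)$, and let $f^{(i)}$ be the value of $f$ at $m$ with its $i$th coordinate replaced by $1/2$. Writing $Y_i=t_i(Z_i-m_i)/s_i^2$ turns (4) into
$$t^THt\le2\sum_if^{(i)}t_i^2/s_i^2 .$$
So it suffices to prove $\lambda\le2$ whenever $t\ne0$ and $(Ht)_i=\lambda f^{(i)}t_i/s_i^2$ for all $i$.

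Put $p=m+\epsilon t$, and define $q_i\in[0,1]$ by
$$p_iq_i(1-m_i)^2=(1-p_i)(1-q_i)m_i^2 .$$
At $\epsilon=0$ every $\delta_i=\delta(p_i,q_i)$ vanishes. When $p_i$ reaches $0$ or $1$, we have $\delta_i=1$. We can therefore choose $\epsilon$ with $p\in[0,1]^n$ and $\sum_i\delta_i=1$.

The definitions of $q_i$ and $\delta_i$ give $p_iq_i=m_i^2(1-\delta_i)$ and $(1-p_i)(1-q_i)=(1-m_i)^2(1-\delta_i)$. Hence
$$p_i+q_i-2m_i=(1-2m_i)\delta_i,\qquad (p_i-m_i)(q_i-m_i)=-s_i^2\delta_i .$$
Expanding $F$ about $m$, we obtain
$$F(p,q)=f(m)+\sum_i\delta_i\big(\tfrac12-m_i\big)\partial_if(m)-\frac\lambda2\sum_i\delta_if^{(i)}=\Big(1-\frac\lambda2\Big)\sum_i\delta_if^{(i)} .$$
Lemma III.1 gives $\lambda\le2$. ■

*Proof of Theorem III.1:* Center each $y_i$ under $\pi_i$, and let $f=\Pi/\prod_i\pi_i$. The pmfs under which $y_i$ has mean zero form a polytope whose vertices have at most two support points. Write $\pi_i$ as a mixture of these vertices. Independently for each $i$, draw a mixture label $J_i$ and then a state $Z_i$ from the labelled pmf.

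Apply (4) conditionally on the labels, with $Y_i=y_i(Z_i)$, and average. Since $\Pi$ has marginals $\pi_i$, we have $\mathbb E[f\mid Z_i,J_i]=1$. The right side therefore averages to $2\sum_i\operatorname{Var}y_i(X_i)$. The left side averages to $\sum_{i\ne j}\operatorname{cov}(y_i(X_i),y_j(X_j))$. ■

**Example III.1.** *Bahadur's extreme fields show that 3 is attained for every $N\ge3$. Let $1\le k\le N-2$ be an integer, $p=k/(N-1)$ and $S=\sum_ix_i$ on $\{0,1\}^N$. The density*
$$\frac{(S-k)(S-k-1)}{k(1-p)}=1+\frac2{N-1}\sum_{j<i}\frac{(x_i-p)(x_j-p)}{p(1-p)}$$
*with respect to independent Bernoulli$(p)$ variables is non-negative and has common correlation $2/(N-1)$.*

## IV. Variance Inflation under the Permutation Property

**Theorem IV.1.** *Suppose a quick simulation field $\Pi$ has the permutation property. Then*

a) *$\Gamma(\Pi)\le1+e$;*

b) *$\Gamma(\Pi)\le3$ unless $G$ consists of one complete graph and possibly some isolated vertices.*

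*No constant smaller than $1+e$ works in a) for all $N$, even for exchangeable binary fields.*

We first identify the fields that Theorem III.1 does not cover. The next lemma is a form of [1, Theorems IV.2 and IV.3] without connectivity hypotheses.

**Lemma IV.1.** *Under the permutation property, either $\Pi$ is pairwise, or there is $c\ne0$ such that $\beta_{ij}\widetilde g_i\widetilde g_j=c\,d_id_j$ for all $i\ne j$.*

*Proof:* Proposition II.1 gives, for distinct $i,j,k$,
$$\beta_{ij}\widetilde g_i\widetilde g_jd_k=\beta_{ik}\widetilde g_id_j\widetilde g_k=\beta_{jk}d_i\widetilde g_j\widetilde g_k. \tag{5}$$
If these products always vanish, each $\widehat\pi_k$ in (1) can be replaced by $\pi_k$, so $\Pi$ is pairwise.

For a triple where they do not vanish, all three covariances are non-zero, and each $d$ is a non-zero multiple of the corresponding $\widetilde g$. Thus $S=\{k:d_k\ne0\}$ has at least three elements. Applying (5) to any edge and any third vertex of $S$ shows that the edges of $G$ are exactly the pairs in $S$, and that $d_k=h_k\widetilde g_k$ on $S$ for constants $h_k\ne0$. By (5), $\beta_{ij}/(h_ih_j)$ agrees on adjacent edges, so it is constant. ■

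In the second alternative, put $u_k=d_k/\pi_k$. Then (1) becomes
$$\frac{\Pi}{\prod_k\pi_k}=1+c\,(1-R),\qquad R=\prod_k(1+u_k)\Big(1-\sum_k\frac{u_k}{1+u_k}\Big). \tag{6}$$
To see this, note that appending $u_i$ to $u_1,\dots,u_{i-1}$ lowers $R$ by $u_i\sum_{j<i}u_j\prod_{k<i,\,k\ne j}(1+u_k)$. It follows also that $1-R$ is multi-affine in $u$, and equals $\sum_{j<i}u_iu_j$ plus terms of higher degree.

**Proposition IV.1.** *Let $n\ge2$, $0<a_k<1$, $b_k>0$ and $v_k=a_kb_k$. Let $1+K$ be the maximum of $R$ on $\prod_{k=1}^n[-a_k,b_k]$. Let $\Lambda$ be the largest eigenvalue of the matrix $B$ with zero diagonal and off-diagonal entries $\sqrt{v_iv_j}$. Then $\Lambda\le eK$.*

For the proof we use the coordinates $\zeta_k=u_k/(1+u_k)$. They range over $[-l_k,r_k]$, where $l_k=a_k/(1-a_k)$ and $r_k=b_k/(1+b_k)$, and
$$R=\frac{1-\sum_k\zeta_k}{\prod_k(1-\zeta_k)} .$$
For $s<1$, define
$$\psi(s)=\frac{s^2}{1-s},\qquad \Phi(s)=e\Big(\frac{e^{-s}}{1-s}-1\Big)=\kappa(s)\psi(s),\qquad \kappa(s)=\int_0^1(1-w)e^{1-sw}\,dw .$$
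The function $\kappa$ is decreasing and convex. Its tangents at $1$ and $0$ give
$$\Phi(s)\ge\psi(s)+(3-e)s^2,\qquad \kappa(s)\ge e(3-s)/6. \tag{7}$$

Let $L_k$ be the affine function that agrees with the convex function $\psi$ at $-l_k$ and $r_k$. Then $L_k(0)=v_k$. Write $z\in[-l_k,r_k]$ as $z=\tau\varepsilon$, where $\tau\in[0,1]$ and $\varepsilon$ is the endpoint on the same side of zero (either endpoint if $z=0$). Then $\tau$ is a convex function of $z$, and
$$L_k(z)=(1-\tau)v_k+\tau\psi(\varepsilon). \tag{8}$$

**Lemma IV.2.** *Suppose $\zeta$ lies in the box, $\sum_j\zeta_j=0$ and $\zeta_k=\tau\varepsilon$. Then*
$$1+K\ge h\prod_{j\ne k}\big(1+\Phi(\zeta_j)/e\big),$$
*where $h=1+\tau\Phi(\varepsilon)/e$ if $\varepsilon\ge-1$, and $h=1+\tau\psi(\varepsilon)/2$ otherwise.*

*Proof:* Replace $z=\zeta_k$ by $\varepsilon$. The resulting value of $R$ is the displayed product times
$$h_0(z)=e^{-z}\Big(1+\frac z{1-\varepsilon}\Big).$$
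Here $h_0(0)=1$ and $h_0(\varepsilon)=1+\Phi(\varepsilon)/e$. The sign of $h_0''$ is that of $z-\varepsilon-1$, so concavity settles the case $\varepsilon\ge-1$. If $\varepsilon=-l<-1$, concavity of $\log h_0$ gives $\log h_0(z)\ge\tau(l-\log(1+l))\ge\tau\psi(-l)/2$. ■

*Proof of Proposition IV.1:* Suppose $\Lambda>eK$. Put $\omega_k=1/(\Lambda+v_k)$ and $\theta_k=\omega_kv_k$. The eigenvalue equation shows that $\sum_k\theta_k=1$, and that the unit Perron vector $w$ of $B$ has $w_k^2$ proportional to $\theta_k(1-\theta_k)$. Hence $w_k^2\ge\theta_k/(1+\theta_k)$.

Let the $u_k$ be independent and mean zero on $\{-a_k,b_k\}$. The matrix with entries $\mathbb E[(1+K-R)u_iu_j]/\sqrt{v_iv_j}$ is positive semidefinite and equals $KI+B$. Its diagonal gives $(K+\Lambda)w_k^2\le K$. Consequently,
$$\theta_k\le K/\Lambda<1/e\quad\text{for all }k. \tag{9}$$

**Case 1: all $l_k\le1$.** We move two coordinates at a time while keeping their sum fixed, as in the pivotal method of Deville and Tillé [9]. A potential function selects the direction.

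Order the indices so that $v_1\ge\dots\ge v_n$. A *$t$-state* is a zero-sum point of the box that vanishes beyond coordinate $t$, together with a marked index $k\le t$. Write
$$z=\zeta_k=\tau\varepsilon,\qquad \Psi=\sum_{j\ne k}\Phi(\zeta_j),\qquad U=\Psi+\tau\Phi(\varepsilon),$$
and define the potential
$$M=\omega_k\big(\Psi+L_k(z)\big)+(\omega_t-\omega_k)\,\tau U .$$
Lemma IV.2 gives $U\le eK<\Lambda$. By (7), (8) and $\omega_t\le1/\Lambda$, every state satisfies
$$M<\omega_k\big(\Lambda+(1-\tau)v_k\big)+\tau\theta_k=1. \tag{10}$$
The $1$-state has $M=\theta_1$. We show that each $(j-1)$-state leads to a $j$-state whose potential is larger by at least $\theta_j$. Since $\sum_j\theta_j=1$, this contradicts (10).

Put $D=\omega_j-\omega_k$. By (9), $v_k\le\Lambda$, so $0\le D\le\omega_k$. The old potential is at most
$$M_0=\omega_k(\Psi+L_k(z))+D\tau U.$$
Set $\zeta_j=s$ and $\zeta_k=z'=z-s=\tau'\varepsilon'$. The admissible $s$ form an interval containing $0$, and we consider its two ends. If $z'$ is an endpoint of $[-l_k,r_k]$, we move the mark to $j$. Otherwise $s$ is an endpoint of $[-l_j,r_j]$, and the mark stays. Call the new potential $M(s)$.

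Suppose first that the mark stays at an end with $s>r_k$. Convexity gives $\psi(s)\ge L_k(s)$, while $L_k(z')-L_k(z)=v_k-L_k(s)$. Hence
$$M(s)-M_0\ge\omega_kv_k-D\Lambda=\theta_j,$$
as required.

Otherwise, put $Q(z)=\tau^2\Phi(\varepsilon)$, which is convex and continuously differentiable. We claim that at both ends
$$M(s)\ge\omega_jL_j(s)+\omega_k\big(\Psi+L_k(z')\big)+D\big(\tau'\Psi+Q(z)-sQ'(z)\big). \tag{11}$$
The right side is convex in $s$ and equals $M_0+\theta_j$ at $s=0$, so (11) completes the step.

If the mark moves, then $M(s)=\omega_j(\Psi+\Phi(z')+L_j(s))$. Here $\tau'=1$ and $Q(z')=\Phi(z')\ge L_k(z')$, so (11) follows from convexity of $Q$.

If the mark stays, then $L_j(s)=\psi(s)$ and $s\le r_k$. By (7) and $D\le\omega_k$, it suffices to prove
$$Q(z')-Q(z)+sQ'(z)+(3-e)s^2\ge(1-\tau')\psi(s). \tag{12}$$
On each side of zero, $Q$ is a multiple of $z^2$. By (7) and $l_k\le1$, the coefficient is at least $1+b_k$ on the right and at least $e/3$ on the left. Since $e/3+3-e>1$, the function $Q(z)+(3-e)z^2-z^2-b_kz_+^2$ is convex. The left side of (12) is therefore at least
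$$s^2+b_kT,\qquad\text{where } T=(z'_+)^2-z_+^2+2sz_+\ge0 .$$
This suffices when $s\le0$, because then $\psi(s)\le s^2$. For $0<s\le r_k$, we have $b_k\ge s/(1-s)$ and three possibilities.

1) If $z'\ge0$, then $T=s^2$ and $s^2+b_kT\ge\psi(s)$.

2) If $z\le0$, then $\tau'\ge|z'|\ge s$, so $(1-\tau')\psi(s)\le s^2$.

3) If $z'<0<z$, put $d=-z'<s$. Then $\tau'\ge d$ and $T=s^2-d^2$, so
$$s^2+b_kT\ge\frac{s^2-sd^2}{1-s}\ge(1-d)\psi(s).$$

This proves (12) and finishes Case 1.

**Case 2: some $l_k>1$.** Relabel the indices $0,\dots,n-1$ so that $a=a_0$ is the largest $a_k$ and $b_1\ge\dots\ge b_{n-1}$. Put $l=l_0>1$ and $V=\sum_{j\ge1}v_j$. By (9),
$$V\ge\Lambda(1-\theta_0)\ge\Lambda-K>(e-1)K .$$
Since $0.59(e-1)>1$, it suffices to prove $K\ge0.59V$. Let $\Sigma_j=r_1+\dots+r_j$.

Suppose first that $\Sigma_{n-1}\le l$. Start from $\zeta=(-l,0,\dots,0)$, where $R=1$, and raise each $\zeta_j$, $j\ge1$, to $r_j$ in turn. The $j$th step increases $R$ by
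$$ab_j\Big(1-\frac{\Sigma_{j-1}}l\Big)\prod_{1\le i<j}(1-r_i)^{-1}\ge ab_j\,g(\Sigma_{j-1}/l),\qquad g(s)=e^s(1-s).$$
The function $g$ decreases on $[0,1]$ and has integral $e-2$ there. Thus $\sum_{i=1}^jr_i\,g(\Sigma_{i-1}/l)\ge(e-2)\Sigma_j$ for every $j$. Since $b_j/r_j$ is non-increasing, summation by parts gives
$$K\ge(e-2)\,a\sum_{j\ge1}b_j\ge(e-2)V\ge0.59V.$$

Now suppose $\Sigma_{n-1}>l$. Choose $m\ge2$ and weights $\tau_j$ with $\sum_{j\ge1}\tau_jr_j=l$, where $\tau_j=1$ for $j<m$, $0<\tau_m\le1$, and $\tau_j=0$ for $j>m$. Put
$$Y=\sum_{j\ge1}\tau_j\psi(r_j),\qquad Y'=Y-\psi(r_1),\qquad Z=\Big(\sum_{j\ge1}(1-\tau_j)v_j-ab_m\Big)_+ .$$
Since $v_j\le ab_j$ and $b_j=r_j+\psi(r_j)$,
$$V\le a(l+Y+b_m)+Z. \tag{13}$$

Consider the polytope of zero-sum points in the box with $\zeta_0=-l$ and $\zeta_j=r_j$ for $1\le j<m$. The *score* of a point is the sum of the terms $\tau\psi(\varepsilon)$ from (8) over its coordinates $j\ge2$. The point $\zeta^*$ with $\zeta_j^*=\tau_jr_j$ for $j\ge1$ has score $Y'$.

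Take a vertex of the polytope at which $\sum_{j\ge2}L_j(\zeta_j)$ is at least its value at $\zeta^*$. At most one of its coordinates is not an endpoint, and that coordinate has index at least $m$. By (8), its score is at least $Y'+\sum_{j\ge1}(1-\tau_j)v_j-ab_m$. So either this vertex or $\zeta^*$ has score at least $Y'+Z$.

Both points have at most one coordinate that is neither zero nor an endpoint. Apply Lemma IV.2 at that coordinate, or at $m$ if there is none. Since $\kappa$ decreases and $\kappa(r_1)\le e/2$, we get
$$1+K\ge C\big(1+\Phi(r_1)/e\big)\big(1+\gamma(Y'+Z)\big),\qquad C=\frac{e^l}{1+l},\quad \gamma=\frac{\kappa(r_1)}e\ge\frac1e. \tag{14}$$
By (7) and $e^{-r}/(1-r)\ge1+r^2/2$ for $0\le r<1$, the coefficient of $Z$ in (14) is at least
$$\frac e{12}(3-r_1)\Big(1+\frac{r_1^2}2\Big)\ge\frac e{12}(3-r_1+r_1^2)\ge\frac{11e}{48}>0.59 .$$
For the other terms, $C/e\ge a$ and $C-1=\kappa(-l)\,al/e\ge(e-2)al$. Also $\psi(r_j)=r_jb_j$, so $Y\ge b_m$ and $Y'\ge(1-r_1)b_m$. Therefore
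$$\psi(r_1)Y'\ge r_1^2b_m\ge\frac{b_m^3}{(1+b_m)^2}\ge\frac{b_m}2-\frac14,$$
where the last inequality is $(b_m-1)^2(2b_m+1)\ge0$. Expanding (14) gives
$$K\ge a\Big[(e-2)l-\frac1{4e}+Y+\frac{b_m}{2e}\Big]+0.59Z .$$
Finally, $e-2-\frac1{4e}>0.59$ and $0.41+\frac1{2e}>0.59$. Together with $l>1$, $Y\ge b_m$ and (13), these give $K\ge0.59V$. ■

*Proof of Theorem IV.1:* If $\Pi$ is pairwise, apply Theorem III.1. Otherwise the second alternative of Lemma IV.1 holds, so the edges of $G$ are the pairs in $S=\{k:d_k\ne0\}$. This proves b).

For a), center the $y_i$ and put $\mu_i=\mathbb E_{\pi_i}[u_iy_i]$. Then
$$\operatorname{Var}\sum_iy_i(X_i)=\sum_i\operatorname{Var}y_i(X_i)+c\sum_{i\ne j}\mu_i\mu_j. \tag{15}$$
Suppose $c<0$. Changing the signs of the $y_i$ so that all $\mu_i\ge0$ leaves the left side non-negative. Hence $|c|\sum_{i\ne j}|\mu_i\mu_j|\le\sum_i\operatorname{Var}y_i(X_i)$, and $\Gamma(\Pi)\le2$.

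Suppose $c>0$. For $k\in S$, let $-a_k$ and $b_k$ be the extreme values of $u_k$. Since $u_k>-1$ is non-zero with mean zero, we have $0<a_k<1$ and $b_k>0$. Averaging $(b_k-u_k)(u_k+a_k)\ge0$ gives the Bhatia–Davis bound $\mathbb E_{\pi_k}u_k^2\le v_k$ [10]. Thus $\mu_k^2\le v_k\operatorname{Var}y_k(X_k)$, and (15) gives $\Gamma(\Pi)\le1+c\Lambda$.

The multi-affine function $R$ attains its maximum at a corner of the box, and every corner comes from a configuration. So non-negativity of (6) gives $cK\le1$. Proposition IV.1 now yields $\Gamma(\Pi)\le1+e$. Sharpness is shown in the next example. ■

**Example IV.1.** *Take states $\{0,1\}$, $\widehat\pi_i(1)=\widehat p=1/(N-1)$, $\pi_i(1)=p<\widehat p$, and all covariances equal to $c(\widehat p-p)^2$. Then $d_i=(\widehat p-p)\widetilde g_i$, so (6) holds in every order.*

*Suppose $s$ of the coordinates other than $k$ equal one. Then*
$$R=\prod_{j\ne k}(1+u_j)\left[1-(1+u_k)\frac{(\widehat p-p)(s-1)}{\widehat p(1-\widehat p)}\right].$$
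*Switching $x_k$ from $0$ to $1$ raises $R$ if $s=0$, leaves it unchanged if $s=1$, and lowers it if $s>1$. Hence*
$$1+K=\frac{\widehat p}{p}\Big(\frac{1-\widehat p}{1-p}\Big)^{N-2}.$$
*The choice $c=1/K$ gives a quick simulation field with the permutation property. The variance of its sum is inflated by*
$$1+\frac{(N-1)(\widehat p-p)^2}{Kp(1-p)}\ \longrightarrow\ 1+\Big(1+\frac1{N-2}\Big)^{N-2}\qquad\text{as }p\to0 .$$
*This limit exceeds 3 for every $N\ge4$ and tends to $1+e$ as $N\to\infty$. Example I.1 is the case $N=4$, $p=1/9$.*

**Example IV.2.** *Fix a common marginal and $0<\rho<1$. With probability $\rho$, copy one draw to all vertices, and otherwise draw them independently. This is a strictly positive field with common correlation $\rho$. Once $N>1+e/\rho$, no quick simulation field with the permutation property has the same marginals and covariances.*

**Remark IV.1.** *The permutation property enters only through Lemma IV.1. We do not know whether the bound $1+e$ also holds for order-dependent choices of $\widehat\pi$.*
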